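# Multi-armed Bandit Problem with Unannounced Lock-up Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with lock-up periods, a forecaster must hold one of $K$ arms throughout each period of a schedule, and the whole schedule is announced before play. We ask what this announcement is worth. We compare the worst-case regret of a less informed forecaster, schedule by schedule, with the minimax regret of a fully informed one. When the horizon $T$ exceeds a fixed polynomial in $K$, the best possible ratio is $\Theta(K^{3/2}\sqrt{\log T})$. It is attained without seeing any length in advance, and seeing the next $T^{1/6}$ lengths does not improve it. We then give the forecaster a single number, an attainable regret target, together with the length of the current period. For two arms the ratio falls to $\Theta(\sqrt{\log\log T})$. For every fixed $K\ge3$ it remains $\Theta(\sqrt{\log T})$.

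**Keywords:** Multi-armed bandits, Lock-up periods, Minimax regret, Competitive analysis

## 1. Introduction

Many sequential decisions cannot be revised after every observation. Komiyama, Sato and Nakagawa (2013) modelled this by dividing the rounds of a stochastic bandit into lock-up periods, each of which is spent on a single arm. Their forecaster receives all the period lengths at the outset. Their converted UCB algorithm ignores this list, while their balancing and recommendation (BaR) algorithm uses it to avoid exploring in the longest periods. In practice the list may be unavailable.

**Example 1 (Advertising contracts)** A banner is fixed for the duration of a contract. The advertiser knows the current contract and perhaps the next few, but later ones have not been negotiated.

**Example 2 (Cohort trials)** All patients in a cohort receive the same treatment. The total enrolment is fixed, but the cohort sizes depend on recruitment.

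A long period is both a risk and a source of samples. Whether it should be spent on a doubtful arm depends on the periods that follow. We determine the cost of making this decision without knowing them.

**Structure of this paper:** Section 2 defines this cost and reviews earlier work.

(1) Section 3 gives an elimination algorithm that needs no advance notice. On every schedule it is within a factor $O(K^{3/2}\sqrt{\log (KT)})$ of the minimax regret. We prove a matching lower bound, which allows long lookahead.

(2) Section 4 shows that a regret target reduces the ratio exponentially for two arms, and does not change its order in $T$ for more arms. Both rates are tight.

Section 5 concludes. Complete proofs are in the Appendix.

## 2. Multi-armed bandit problem with unannounced lock-up periods

There are $K\ge2$ arms. An instance gives arm $i$ a distribution on $[0,1]$ with mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. A schedule $\mathbf L=(L_1,\dots,L_N)$ is a list of positive integers with sum $T$, fixed before play. In period $n$, a possibly randomized forecaster $\mathcal A$ chooses an arm $I_n$ and observes $L_n$ independent rewards from it. Define

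$$\mathbf R(\mathcal A,\mathbf L)=\sup_{\text{instances}}\mathbb E\sum_{n}L_n\Delta_{I_n},\qquad \mathbf R^*_K(\mathbf L)=\inf_{\mathcal A}\mathbf R(\mathcal A,\mathbf L),$$

where the infimum is over forecasters that know $\mathbf L$.

### 2.1. Notation

Period $n$ ends at round $f_n=L_1+\dots+L_n$. The *load* $T_{i,n}$ is the number of rounds given to arm $i$ before period $n$. We draw all rewards in advance as a *table* with one row per arm, and write $\hat X_{i,m}$ for the mean of the first $m$ entries of row $i$.

Let $S_n$ be the total length of periods $1,\dots,n-1$ after the $K-1$ longest are deleted, with $S_n=0$ for $n\le K$. Put

$$\Phi_K(\mathbf L)=\max_n f_n\sqrt{\frac{K}{S_n+K}}.$$

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2. Kinds of notice

Every forecaster knows $K$ and $T$. A *blind* forecaster learns $L_n$ only when period $n$ ends. A forecaster with *lookahead* $h\ge0$ sees $L_1,\dots,L_{n+h}$ before choosing $I_n$. A *targeted* forecaster has lookahead $0$ and is given a number $R$, with the promise that $\mathbf R_K^*(\mathbf L)\le R$.

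**Definition 1 (Price of an unannounced schedule)** *The prices $\rho_{\rm blind}(K,T)$ and $\rho_h(K,T)$ are the values of*

$$\inf_{\mathcal A}\max_{\mathbf L}\frac{\mathbf R(\mathcal A,\mathbf L)}{\mathbf R_K^*(\mathbf L)}$$

*over blind forecasters and over forecasters with lookahead $h$. For targeted forecasters,*

$$\rho_{\rm target}(K,T)=\sup_R\ \inf_{\mathcal A}\ \max_{\mathbf L:\,\mathbf R_K^*(\mathbf L)\le R}\frac{\mathbf R(\mathcal A,\mathbf L)}{R},$$

*where $R$ ranges over the values for which the promise can hold.*

### 2.3. Related Works

Komiyama et al. (2013) proved a gap-dependent bound $O(\log T+L_{\max})$ for their converted algorithm UCB′. BaR draws on the tradeoff between simple and cumulative regret (Bubeck et al., 2009). Neither algorithm was compared with the minimax regret of the given schedule.

Batched bandits (Perchet et al., 2016; Gao et al., 2019) allow several arms within a batch, and usually let the learner design the batches. Theorem 4 adapts the testing arguments of that literature.

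The closest work is by Qiao and Wu (2026), who study imposed batches and distinguish learners that know the batches from those that do not. Their stochastic model allows several arms per batch. For adversarial rewards with one arm per batch, they obtain the same bound $O(\|\mathbf L\|_2\sqrt{K\log K})$ with or without that knowledge. We show that for stochastic rewards the knowledge has an unbounded price. Our upper bound can also be far smaller than the earlier lock-up bounds. For two arms and $L_n=2^n$, both $L_{\max}$ and $\|\mathbf L\|_2$ are of order $T$, whereas Theorem 3 gives $O(\sqrt{T\log T})$.

Assigning periods to arms so that each arm is well sampled resembles online machine covering (Woeginger, 1997; Azar and Epstein, 1998). The least-loaded rule and the deletion of the longest jobs come from that subject. We also use successive elimination (Even-Dar et al., 2006) and the storage of surplus rewards (Joulani et al., 2013). Naming a provisional leader and verifying it later appears in Jin et al. (2021).

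## 3. Elimination without advance notice

UCB′ is blind, but it is not competitive.

**Remark 2** *Let two arms have constant rewards $1$ and $0$. UCB returns to the second arm at infinitely many deterministic rounds $t$. On the schedule with $t-1$ unit periods followed by one of length $t+1$, UCB′ has regret at least $T/2$. This schedule has $\Phi_2=O(\sqrt T)$.*

We therefore remove arms permanently. Let $\lambda=\log(2KT)$, $A_0=\{1,\dots,K\}$, and

$$A_m=\Big\{i\in A_{m-1}:\hat X_{i,m}\ge\max_{j\in A_{m-1}}\hat X_{j,m}-2\sqrt{\lambda/m}\Big\}.$$

**Algorithm 1: Least-loaded elimination (LLE).** Start at level $m=0$. At the start of each period:

1. While every arm in $A_m$ has load greater than $m$, increase $m$ by one.
2. Play a uniformly random arm among those in $A_m$ with load $m$.

**Theorem 3 (Regret upper bound of LLE)** *For every schedule,*

$$\mathbf R(\mathrm{LLE},\mathbf L)\le33\sqrt{\log(2KT)}\;\Phi_K(\mathbf L).$$

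**Proof sketch:** The sets $A_m$ depend only on the table, so the played arm is uniform on the surviving set. The level can be low only while $S_n$ is small. Summation by parts combines these facts without losing a factor for the number of gap scales.

**Theorem 4 (Regret lower bound for every schedule)** *For all $n\le N$ and $j\ge1$, with $S_n$ defined by deleting $K-1$ periods,*

$$\mathbf R^*_{K+j-1}(\mathbf L)\ge\frac1{17}\cdot\frac{j}{K+j-1}\,f_n\sqrt{\frac{j}{S_n+j}}.$$

*In particular, $\Phi_K\le17K^{3/2}\,\mathbf R_K^*$ and $\Phi_K\le34\,\mathbf R^*_{2K-1}$.*

Thus LLE is within $O(\sqrt{\log(KT)})$ of an informed forecaster that faces $2K-1$ arms. With equally many arms there is a further factor $K^{3/2}$. Our first main result shows that the two factors are necessary simultaneously.

**Theorem 5 (Price without a target)** *If $T\ge CK^{50}$ and $0\le h\le T^{1/6}$, then*

$$cK^{3/2}\sqrt{\log T}\le\rho_h(K,T)\le\rho_{\rm blind}(K,T)\le561K^{3/2}\sqrt{\log(2KT)}.$$

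**Proof sketch:** Before a critical period there are only $K-1$ long periods, and about $K/2$ short ones of length $a$. An informed forecaster spends the short ones on a duel between two random arms, drops the loser, and samples the others in the long periods. It loses $O(K^{-3/2}a^{-1/2})$ per critical round. An uninformed forecaster must spread the short periods, in case its choice is tested early. It must also explore in the critical period, in case a still longer one follows. This loses $\Omega(\sqrt{\log T/a})$ per critical round.

## 4. How to use a regret target

### 4.1. Budgeted BaR

Let $K=2$. As in BaR, we reserve the long periods for the apparently better arm. The meaning of "long" now depends on the target $R$ and on the observed rewards.

Set $\Lambda=\lceil16\log T\rceil$ and $g=10^4\log\Lambda$, and take $T$ large enough that $g\le\Lambda$. Let $D(m)=\hat X_{1,m}-\hat X_{2,m}$, and define

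$$\sigma=\min\{m:mD(m)^2\ge g\},\qquad\omega=\min\{m:mD(m)^2\ge\Lambda\},$$

with $\min\emptyset=\infty$. The arm favoured by $D(\sigma)$ is the *leader* and the other is the *follower*. The arm favoured by $D(\omega)$ is the *winner*. Let $d(m)=\pm D(m)$ be the leader's empirical advantage, and set

$$\tau=\min\big(\omega,\ \min\{m\ge\sigma:d(m)<\sigma^{-1/2}\}\big).$$

These definitions give $\tau\le\Lambda\sigma$. We measure the instability of the estimates by

$$U(m)=\max_{\sigma\le s\le s'\le m}s\,(d(s)-d(s'))^2.$$

A level $m\ge\sigma$ is *calm* if $U(m)\le g/4$. For a large absolute constant $C_1$, its budget is

$$B(m)=\begin{cases}C_1R\sqrt\sigma&\text{if $m$ is calm},\\ C_1R\sqrt\sigma\,e^{U(m)/100}&\text{otherwise.}\end{cases}$$

**Algorithm 2: Budgeted BaR.** In period $n$, let $m_n=\min(T_{1,n},T_{2,n})$, and let $F_n$ be the follower's load.

1. *Opening phase* ($m_n<\sigma$): play a least-loaded arm.
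2. *Budget phase* ($\sigma\le m_n<\tau$): play the follower if $F_n<\Lambda\sigma$ and $\max(F_n,L_n)\le B(m_n)$. Otherwise play the leader.
3. *Closing phase* ($\tau\le m_n<\omega$): play a least-loaded arm.
4. If $m_n\ge\omega$, play the winner.

Each decision uses only the first $m_n$ entries of each row.

### 4.2. Regret with a target

**Theorem 6 (Regret upper bound of Budgeted BaR)** *For all sufficiently large $T$ and every schedule with $\mathbf R_2^*(\mathbf L)\le R$, Algorithm 2 has regret at most $CR\sqrt{\log\log T}$.*

**Proof sketch:** The danger is that withholding a period from the follower leaves too few samples later. We feed a near-optimal informed forecaster rewards whose drift imitates our observations, scaled down by $\sqrt g$. With constant probability it withholds the same periods. Since its regret is $O(R)$, the later part of the schedule cannot punish these decisions too heavily.

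**Theorem 7 (Price with a target)** *As $T\to\infty$,*

$$\rho_{\rm target}(2,T)=\Theta\big(\sqrt{\log\log T}\big),\qquad\rho_{\rm target}(K,T)=\Theta_K\big(\sqrt{\log T}\big)\quad\text{for each fixed }K\ge3.$$

**Proof sketch:** We construct two schedules with a common prefix and a common target. One requires the last shared period to go to the least-sampled arm. The other requires it to go to an arm that is not the best. With two arms, these requirements conflict only when both arms are poorly known. With three, an arm can be known to be inferior while another is still untried, and the conflict is much stronger.

## 5. Conclusion and future works

Advance notice of a lock-up schedule is worth a factor $\Theta(K^{3/2}\sqrt{\log T})$ in worst-case regret, and lookahead is no substitute for it. A regret target recovers almost all of this factor for two arms, but not for three.

We have not optimized the constants, and those of Algorithm 2 are impractically large. Two cases remain open: the price when $T$ is a small power of $K$, and the dependence of $\rho_{\rm target}$ on $K$.

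## Appendix: Proofs

### Proof of Theorem 3

By Hoeffding's inequality, with probability at least $1-1/T$ we have $|\hat X_{i,m}-\mu_i|\le\sqrt{\lambda/m}$ for all $i$ and $m\le T$. The complement contributes at most $1\le\Phi_K$ to the regret. Fix a table satisfying these inequalities.

An optimal arm is never removed, and $i\in A_m$ implies $\Delta_i\le4\sqrt{\lambda/m}$. Let $e_i\ge1$ be the number of levels $m\in\{0,\dots,T-1\}$ with $i\in A_m$. Taking $m=e_i-1$ gives

$$\Delta_i\le\sqrt{32\lambda/e_i},$$

which also holds trivially when $e_i=1$.

Let $m_n$ be the level in period $n$. A permutation of $A_m$ that fixes the other arms preserves each of $A_0,\dots,A_m$. It therefore maps a sequence $(I_1,\dots,I_n)$ with $m_n=m$ to one with the same levels and the same probability. Hence, given $m_n=m$, the arm $I_n$ is uniform on $A_m$. The expected regret on this table is thus at most

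$$\sqrt{32\lambda}\;\mathbb E\sum_nL_n\delta(m_n),\qquad\text{where }\delta(m)=\frac1{|A_m|}\sum_{i\in A_m}e_i^{-1/2}.\tag{1}$$

The function $\delta$ is nonincreasing, since arms leave in increasing order of $e_i$.

Put $W(m)=\sum_i\min(e_i,m)$. For each arm other than $I_n$, delete its last period before $n$, if it has one. This deletes at most $K-1$ periods and leaves each arm $i$ with load at most $\min(e_i,m_n)$. So $S_n\le W(m_n)$. Since $W(1)=K$, we get $S_n+K\le2W(m_n+1)$.

Consequently, the periods with $m_n\le m$ have total length at most $G(m+1)$, where $G(m)=\Phi_K\sqrt{2W(m)/K}$. Summing by parts and using $W(m+1)-W(m)=|A_m|$ gives

$$\sum_nL_n\delta(m_n)\le\sum_{m=0}^{T-1}\delta(m)\big(G(m+1)-G(m)\big)\le\Phi_K\sqrt{\frac2K}\sum_i\sum_{m=0}^{e_i-1}\frac1{\sqrt{e_iW(m+1)}}.$$

Number the arms so that $e_1\ge\dots\ge e_K$. Then $W(m+1)\ge i(m+1)$ for $m<e_i$, so the double sum is at most $\sum_i2/\sqrt i\le4\sqrt K$. Thus (1) is at most $32\sqrt\lambda\,\Phi_K$. ∎

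### Proof of Theorem 4

Let $K'=K+j-1$ and $\varepsilon=\frac14\sqrt{j/(S_n+j)}$. Under $P_0$, all $K'$ arms are Bernoulli$(1/2)$. Instance $(i,\pm)$ changes the mean of arm $i$ to $1/2\pm\varepsilon$. Let $Z_i^\pm$ be its likelihood ratio against $P_0$ for the observations before period $n$.

Let $w_i$ be the number of the first $f_n$ rounds given to arm $i$. It is determined before the rewards of period $n$ are seen. The two instances have regret at least $\varepsilon\mathbb E_0[Z_i^+(f_n-w_i)]$ and $\varepsilon\mathbb E_0[Z_i^-w_i]$. Summing over all $2K'$ instances,

$$2K'\,\mathbf R(\mathcal A,\mathbf L)\ge\varepsilon f_n\,\mathbb E_0\sum_i\min(Z_i^+,Z_i^-).$$

Let $H_i$ count the rewards $X$ of arm $i$ observed in the periods that contribute to $S_n$, and let $M_i$ be the sum of $2X-1$ over them. Then $\sum_iH_i=S_n$, and orthogonality of martingale increments gives $\mathbb E_0\sum_iM_i^2=S_n$.

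There is a random set $J$ of $j$ arms that receive none of the deleted periods. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, each $i\in J$ satisfies $\log Z_i^\pm\ge-2\varepsilon|M_i|-4\varepsilon^2H_i$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E_0\sum_{i\in J}\min(Z_i^+,Z_i^-)\ge j\exp\Big(-2\varepsilon\sqrt{S_n/j}-4\varepsilon^2S_n/j\Big)\ge je^{-3/4}.$$

Since $e^{-3/4}/8>1/17$, the bound follows. The two consequences are the cases $j=1$ and $j=K$. ∎

### Forced exploration

**Lemma 8** *Let $P,Q$ be laws of tables with independent Bernoulli entries. Suppose they differ only in row $i$, where their means are $p_s,q_s\in[1/4,3/4]$. If an event $E$ depends on that row only through its first $m$ entries, then*

$$Q(E)^2\le P(E)\exp\Big(6\sum_{s\le m}(p_s-q_s)^2\Big).$$

**Proof** The likelihood ratio of these entries has second moment $\prod_{s\le m}\big(1+\frac{(p_s-q_s)^2}{p_s(1-p_s)}\big)$ under $P$. Apply Cauchy–Schwarz. ∎

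**Lemma 9** *Let $Q$ have independent Bernoulli entries with means in $[3/8,5/8]$. Suppose row $i$ has means $q_s$, every other row is i.i.d., and $\mu$ is the largest mean of the other rows. For $m\ge1$,*

$$\mathbf R(\mathcal A,\mathbf L)\ge\frac{f_n}{80\sqrt m}\,Q(T_{i,n}\le m)^2\exp\Big(-12\sum_{s\le m}(q_s-\mu)^2\Big).$$

**Proof** Split $\{T_{i,n}\le m\}$ according to whether arm $i$ gets at least half of the first $f_n$ rounds or fewer. Let $E$ be the part with larger $Q$-probability. It depends on row $i$ only through its first $m$ entries.

Put $\varepsilon=1/(8\sqrt m)$. Give arm $i$ the constant mean $\mu-\varepsilon$ in the first case and $\mu+\varepsilon$ in the second. In this instance the regret on $E$ is at least $\varepsilon f_n/2$. Apply Lemma 8, using $(q_s-\mu\pm\varepsilon)^2\le2(q_s-\mu)^2+2\varepsilon^2$ and $e^{-3/16}/64>1/80$. ∎

For $\Delta\le1/8$, call a Bernoulli instance a *$\Delta$-instance* if its means lie in $[1/2,1/2+\Delta]$. On such an instance, Lemma 9 and a union bound give

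$$\mathbb P\big(\min_iT_{i,n}\le m\big)^2\le80K^2\,\mathbf R(\mathcal A,\mathbf L)\,\frac{\sqrt m}{f_n}\,e^{12m\Delta^2}.\tag{2}$$

To construct informed forecasters we use two standard facts. First, within any set of arms, the arm with the largest $\hat X_{i,m}$ falls short of the best by at most $2\max_i|\hat X_{i,m}-\mu_i|$, which has expectation $O(\sqrt{\log K/m})$. We call it the *empirical best at level $m$*, and break ties in a fixed order. Second, MOSS has regret $O(\sqrt{KT})$ on at most $T$ unit periods (Audibert and Bubeck, 2009). We run it whenever a schedule ends in unit periods.

### Proof of Theorem 5

Theorems 3 and 4 give the upper bound. For the lower bound, put $x=\lfloor T^{1/10}\rfloor\ge K^5$ and $k=\lfloor K/2\rfloor$. We may assume $h\le x^2$.

*The schedules.* Take the following periods, in order:

- $k$ periods of length $x^4$;
- $K-k$ periods of length $x^2$;
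- $K-k-1$ periods of length $x^6$;
- one period of length $x^8$.

Call the $K$ listed periods of length at least $x^4$ *long*. Let $n_1=K+1$, and let $n_2$ denote the period of length $x^8$. These coincide when $K=2$. Insert $x^2$ unit periods after $n_1$ and after $n_2$, and add a final period $n_3$ containing all remaining rounds. This is $\mathbf L^3$.

For $r=1,2$, form $\mathbf L^r$ by cutting everything after $n_r$ into unit periods. A forecaster with lookahead $h$ behaves identically on $\mathbf L^r$ and $\mathbf L^3$ through period $n_r$.

*Informed regret.* We claim that

$$\mathbf R_K^*(\mathbf L^1)\le\frac{C\sqrt K\,L_{n_1}}x,\qquad\mathbf R_K^*(\mathbf L^2)\le\frac{Cx^7}{K^{3/2}},\qquad\mathbf R_K^*(\mathbf L^3)\le\frac{C\sqrt K\,T}{x^2}.\tag{3}$$

On $\mathbf L^1$, give the first $K$ periods to distinct arms, and give $n_1$ to the empirical best at level $x^2$. The other periods cost $O(Kx^4+\sqrt Kx^5)$, and $L_{n_1}\ge x^6$. On $\mathbf L^3$, give the long periods to distinct arms, and give $n_3$ to the empirical best at level $x^4$. The periods before $n_3$ cost $O(x^8)$.

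For $K=2$, the second bound is the first. For $K\ge3$, choose a uniformly random pair of arms and give the first $k$ periods to distinct arms outside the pair. Give each arm of the pair $\lfloor(K-k)/2\rfloor\ge K/6$ periods of length $x^2$, and drop the one with the lower empirical mean. Give the periods of length $x^6$ to the remaining arms that have had no long period. At $n_2$, play the empirical best survivor at level $x^4$.

A fixed optimal arm belongs to the pair with probability $2/K$. It loses to an opponent of gap $z$ with probability at most $e^{-cKx^2z^2}$, and the best available mean then falls by at most $z$. The expected fall is therefore $O(K^{-3/2}/x)$. The total regret is $O(x^7K^{-3/2}+Kx^6)$, which proves (3).

*Uninformed regret.* Let $\mathcal A$ have ratio $\rho$. We may assume $\rho\le K^{3/2}\sqrt{\log T}$. Put $\Delta=\sqrt{\log x}/(20x)$ and consider any $\Delta$-instance.

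Apply (2) to $(\mathbf L^1,n_1)$ with $m=1$, and to $(\mathbf L^3,n_3)$ with $m=3x^2$. By (3), both right-hand sides are at most

$$CK^4\sqrt{\log T}\,x^{-0.9}\le C\sqrt{\log T}\,x^{-0.1}\le1/400$$

for large $T$. So on $\mathbf L^3$, with probability at least $0.9$, the first $K$ periods go to distinct arms and all loads exceed $3x^2$ at $n_3$. In that event no arm gets more than $3x^2$ rounds before $n_3$ outside the long periods. Hence the $K$ long periods go to distinct arms.

When all means are $1/2$, the first $k$ periods thus cover at least $0.9k\ge0.3K$ arms in expectation. Some arm $j$ is played in them with probability at least $0.3$. This event does not depend on row $j$, so its probability is unchanged when we raise $\mu_j$ to $1/2+\Delta$.

In the new instance, $I_{n_2}\ne j$ with probability at least $0.2$. The same is true on $\mathbf L^2$. Therefore

$$\mathbf R(\mathcal A,\mathbf L^2)\ge0.2x^8\Delta=0.01x^7\sqrt{\log x}.$$

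Dividing by the second bound in (3) completes the proof. ∎

### Proof of Theorem 6

Theorem 4 and the promise give

$$f_n\le34R\sqrt{S_n+1}\quad\text{for every }n,\qquad\text{and hence}\qquad T\le(34R)^2.\tag{4}$$

We repeatedly use one observation. If an arm has load $m_n$ at period $n$, and the other arm's last period began at load $z$, then $S_n\le m_n+z$. In particular, $S_n\le2m_n$ in the opening phase.

**Lemma 10** *For every table and every period $n$ with $\sigma\le m_n<\omega$,*

$$f_n\le CR\Lambda\sqrt{m_n}\,e^{Y_n/100},\qquad\text{where }Y_n=\max_{\sigma\le s\le m_n,\ s<\tau}s\big(d(s)-\sigma^{-1/2}\big)^2.$$

**Proof** If $\Lambda\sigma>C_1R\sqrt\sigma$, the second part of (4) suffices. If $S_n\le2\Lambda m_n$, the first part suffices. Assume that neither holds.

*Step 1: the structure of the run.* Call a period $k<n$ *refused* if it lies in the budget phase, $F_k<\Lambda\sigma$, and $L_k>B(m_k)$. Refused periods go to the leader.

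Every other period before $n$ begins with its arm at load at most $\Lambda m_n$. This is clear for least-loaded plays and for the follower in the budget phase. If the leader gets a budget-phase period $k$ that is not refused, then $F_k\ge\Lambda\sigma>m_k$, so the leader is least loaded.

Since $S_n>2\Lambda m_n$, the last period $k^*<n$ of the more loaded arm begins at load greater than $\Lambda m_n$. It is therefore refused. It follows that

$$F_n=m_n,\qquad\bar m:=F_{k^*}=m_{k^*}<\tau.$$

As $F_{k^*}<\Lambda\sigma$, each of the leader's periods before $n$ is an opening period or a refused one. Let $k_0$ be its last opening period, which begins at load less than $\sigma$. For every $k\le n$ after the opening phase,

$$\sum_{l<k:\ l\ne k_0,\ l\text{ not refused}}L_l\le F_k+\sigma\le2F_k.\tag{5}$$

Let $m^\circ$ be the largest calm level in $[\sigma,\bar m]$, and let $k'$ be the first refused period with $F_{k'}=m_{k'}$. The leader was least loaded in its preceding period, so $S_{k'}\le2m_{k'}<2\Lambda\sigma$. By (4), $L_{k'}\le34R\sqrt{2\Lambda\sigma}$. This is smaller than every non-calm budget, so $F_{k'}$ is calm.

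After $k'$ the leader's load exceeds $\Lambda\sigma$, so $F_k=m_k$ at all later refused periods. At earlier refused periods, both $F_k$ and $m_k$ are calm. Therefore

$$L_k>B(F_k)\ \text{ for every refused }k,\qquad f_{k_0-1}\le F_{k'}+\sigma\le2m^\circ.\tag{6}$$

*Step 2: an experiment for an informed forecaster.* Treat all the quantities above as fixed numbers. Choose $\mathcal A$ with $\mathbf R(\mathcal A,\mathbf L)\le2R$, and run it on fresh tables. Define

$$q(s)=\frac{d(\max(s,m^\circ))-\sigma^{-1/2}}{\sqrt g}\quad(1\le s\le\bar m),\qquad q(s)=0\quad(s>\bar m),$$

and put $q_0=q(1)$. We have $0\le q(s)\le g^{-1/2}$. Minimality of $\sigma$ gives $\sqrt g\le\sqrt\sigma\,d(\sigma)\le\sqrt g+1$. Since $m^\circ$ is calm,

$$1/4\le q_0\sqrt\sigma\le3/2.$$

As $S_{k_0}\le2\sigma$, some arm has load at most $2\sigma$ at $k_0$, whatever $\mathcal A$ does. So when both arms are Bernoulli$(1/2)$, there are arms $i,j$, possibly equal, such that $\{T_{i,k_0}\le2\sigma,\ I_{k_0}=j\}$ has probability at least $1/4$. Move the mean of arm $i$ by $q_0$ in the direction that makes $j$ optimal. By Lemma 8, $I_{k_0}=j$ now has probability at least $p_0=e^{-27}/16$.

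Call $j$ *good* and the other arm *bad*, and keep the good arm at its present mean $\mu$. Under $P_\theta$, the bad arm has mean $\mu-\theta$. Under $Q$, entries $2s-1$ and $2s$ of the bad row have mean $\mu-q(s)$. The laws $Q$ and $P_{q_0}$ agree on the first $2m^\circ$ entries. By (6), $Q(I_{k_0}=j)\ge p_0$.

*Step 3: the informed forecaster also refuses.* Group the non-calm levels in $[\sigma,\bar m]$ by the value $u=\lfloor U(m)\rfloor\ge g/4-1$. Let $\ell_u$ be the largest level in a nonempty group. Define the following events.

- $E_\circ$: at a bad-arm load of at most $2m^\circ$, $\mathcal A$ gives that arm a period longer than $C_1R\sqrt\sigma$.
- $E_u$: at a bad-arm load of at most $2\ell_u$, $\mathcal A$ gives that arm a period longer than $C_1R\sqrt\sigma e^{u/100}$.

Suppose that $I_{k_0}=j$ and that $\mathcal A$ gives some refused period to the bad arm. Applying (5) and (6) to the first such period shows that one of these events occurs.

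Take $C_1=32/p_0$. The regret bound for $\mathcal A$ gives

$$Q(E_\circ)=P_{q_0}(E_\circ)\le\frac{2R}{q_0C_1R\sqrt\sigma}\le\frac{p_0}4.$$

Likewise, for $\theta=q(\ell_u)+(\Lambda\sigma)^{-1/2}$, it gives $P_\theta(E_u)\le\sqrt\Lambda\,e^{-u/100}$. To transfer this to $Q$, note that

$$\sum_{s\le\Lambda\sigma}\frac1{g\max(s,\sigma)}\le\frac{1+\log\Lambda}g\le2\cdot10^{-4}.\tag{7}$$

For $s\le\ell_u$, the definition of $U$ gives $(q(s)-q(\ell_u))^2\le(u+1)/(g\max(s,\sigma))$. The exponent in Lemma 8 is therefore

$$12\sum_{s\le\ell_u}(q(s)-\theta)^2\le\frac{u+1}{200}+24.$$

Hence $Q(E_u)\le C\Lambda^{1/4}e^{-u/400}$. The sum over $u\ge g/4-1$ is $O(\Lambda^{-6})$, which is at most $p_0/4$ for large $T$.

*Step 4: conclusion.* With $Q$-probability at least $p_0/2$, the bad arm gets neither $k_0$ nor any refused period. By (5), its load at $n$ is then at most $2m_n$. Lemma 9 gives

$$2R\ge\frac{cf_n}{\sqrt{m_n}}\exp\Big(-24\sum_{s\le\bar m}q(s)^2\Big).$$

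Since $q(s)^2\le Y_n/(g\max(s,\sigma))$, inequality (7) gives $24\sum_sq(s)^2\le Y_n/100$. ∎

We now bound the regret on an instance with gap $\Delta>0$. Let

$$V=\max_{m\le T}m\big(D(m)-\mu_1+\mu_2\big)^2.$$

Hoeffding's maximal inequality, applied on dyadic blocks, gives $\mathbb P(V\ge v)\le\Lambda e^{-v/4}$. The event $V\ge\Lambda$ therefore contributes $O(1)$.

Suppose $V<\Lambda$, and consider only levels up to $T$. The winner, if declared, is optimal. We also have

$$U(m)\le4V,\qquad\Delta\sqrt m\le2\sqrt\Lambda\quad(m<\omega),\qquad\Delta\sqrt m\le\sqrt g+\sqrt V\quad(m<\sigma).$$

By (4), the opening phase costs $O(R(\sqrt g+\sqrt V))$. If that phase ends, then $\Delta\sqrt\sigma\le\sqrt g+\sqrt V+1$. If the leader is optimal, the budget phase costs at most $2\Delta$ times its largest budget.

*Case $V\le g/16$.* The leader is optimal and every level is calm. So $d(m)\ge\frac12\sqrt{g/\sigma}\ge\sigma^{-1/2}$, and there is no closing phase. The regret is $O(R\sqrt g)$.

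*Case $g/16<V<\Lambda$.* The two costs above total $O(R\sqrt\Lambda\,e^{V/25})$. Any further regret comes from periods $n$ with $\sigma\le m_n<\omega$ in which the leader is suboptimal or the closing phase has begun.

If the leader is suboptimal, then $0\le d(s)-\sigma^{-1/2}\le\sqrt{V/s}$ at the levels defining $Y_n$, so $Y_n\le V$. In the closing phase, $d(\tau)<\sigma^{-1/2}\le d(s)$ at those levels, so $Y_n\le U(\tau)\le4V$. Lemma 10, applied to the last such period, bounds this further regret by

$$\Delta f_n\le CR\Lambda^{3/2}e^{V/25}.$$

The tail bound on $V$ gives $\mathbb E[e^{V/25};\,V>g/16]\le C\Lambda e^{-g/100}=C\Lambda^{-99}$. This case therefore contributes $O(R)$.

The expected regret is $O(R\sqrt g)=O(R\sqrt{\log\log T})$. ∎

### Proof of Theorem 7

The upper bounds follow from Theorems 5 and 6. For the lower bounds, put $x=\lfloor T^{1/6}\rfloor$. The symbol $*$ denotes one period containing all remaining rounds.

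*Two arms.* Let $b=x^4$ and $y=\lceil(\log T)^{1/4}\rceil$. Consider

$$\mathbf L^A=(y^4,\,y^2,\,b,\,by^2,\,1,\dots,1),\qquad\mathbf L^B=(y^4,\,y^2,\,b,\,by,\,*).$$

Both have minimax regret at most $R=Cb$. On $\mathbf L^A$, give periods 1 and 3 to different arms, and period 4 to the empirical best at level $y^4$. On $\mathbf L^B$, give periods 1 and 2 to different arms. Reserve period 4 for the empirical best at level $y^2$, and give period 3 to the other arm. Give period 5 to the empirical best at level $b$.

Suppose a forecaster with target $R$ has regret at most $\rho R$ on both schedules. We may assume $\rho\le\sqrt{\log y}$. Let $\Delta=\sqrt{\log y}/(5y)$ and take any $\Delta$-instance.

For $\mathbf L^A$ with $n=4$ and $m=y^2$, the right side of (2) is $O(\rho y^{-1/2})$. Thus $I_1\ne I_3$ with probability $1-o(1)$. This also holds on $\mathbf L^B$, because the first three periods agree.

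For $\mathbf L^B$ with $n=5$ and $m=2y^4$, the right side of (2) is at most $T^{-1/3+o(1)}$. Thus $I_3\ne I_4$, and so $I_4=I_1$, with probability $1-o(1)$.

Now make the more likely value of $I_1$ suboptimal by $\Delta$. Period 4 of $\mathbf L^B$ costs at least $(1/2-o(1))by\Delta$. Hence $\rho\ge c\sqrt{\log y}\ge c\sqrt{\log\log T}$.

*Three or more arms.* Consider

$$\mathbf L^A=(\underbrace{x^2,\dots,x^2}_{K-1},\,x^4,\,x^5,\,1,\dots,1),\qquad\mathbf L^B=(\underbrace{x^2,\dots,x^2}_{K-1},\,x^4,\,x^2,\,\underbrace{x^4,\dots,x^4}_{K-2},\,x^5,\,*).$$

Both have minimax regret at most $R=C_Kx^4$. On $\mathbf L^A$, give the first $K$ periods to distinct arms, and the next to the empirical best at level $x^2$.

On $\mathbf L^B$, first sample arms $1,\dots,K-1$. Give period $K$ to one of them that is not their empirical best at level $x^2$. This is possible because $K\ge3$. Give period $K+1$ to arm $K$. The overall empirical best at level $x^2$ has not had a period of length $x^4$, and we reserve the period of length $x^5$ for it. Give the remaining periods of length $x^4$ to the other $K-2$ arms. Finish with the empirical best at level $x^4$.

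Suppose a forecaster with target $R$ has regret at most $\rho R$ on both schedules. We may assume $\rho\le\sqrt{\log T}$. Let $\Delta=\sqrt{\log x}/(20x)$. Apply (2) to period $K+1$ of $\mathbf L^A$ with $m=1$, and to the last period of $\mathbf L^B$ with $m=2x^2$. Both right-hand sides are $O_K(\rho x^{-0.9})$.

The schedules share their first $K$ periods. So on $\mathbf L^B$, in every $\Delta$-instance, the following hold with probability $1-o(1)$:

- the first $K$ periods go to distinct arms;
- the $K$ periods of length $x^4$ or $x^5$ go to distinct arms.

When all means are $1/2$, some arm $j$ is therefore played for the first time in period $K$ with probability at least $(1-o(1))/K$. This event does not depend on row $j$. Raise $\mu_j$ to $1/2+\Delta$. For large $T$, the period of length $x^5$ then goes to a suboptimal arm with probability at least $1/(2K)$. Thus $\rho R\ge x^5\Delta/(2K)$, which gives $\rho\ge c_K\sqrt{\log T}$. ∎
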